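# Hausdorff Stability of Dirac Resolvent Networks on Lipschitz Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study neural networks on triangle meshes whose vertices are accurate but whose normals are not, such as noisy scans and voxel boundaries. The original stability bounds for Surface Networks require control of the normals, as does the classical convergence theory of the mesh Laplacian.

We show that a form of the Dirac operator needs no such control. On closed, embedded, uniformly Lipschitz surfaces, networks whose layers apply its resolvent are Lipschitz continuous in *Hausdorff distance*, at every depth. A one-ring discretization has error $O(h)$ on every closed mesh that approximates the surface and its interior to within $O(h)$, provided the mesh has edges of length $O(h)$, bounded vertex density and local connectivity at that scale. Triangles may be degenerate, flipped or self-intersecting. The eigenvalues converge as well.

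We also prove a converse. Consider the first-order operators obtained by applying constant matrices to the surface gradient and its quarter-turn, with a symbol that is invertible somewhere. Up to a mixing of channels, the Dirac operator is the only one that is stable in Hausdorff distance.

## 1. Introduction

A mesh is a measurement of a surface, and a representation computed from it should depend little on the errors of that measurement. These errors are often comparable to the edge length. Positions then converge as the resolution increases, while normals, angles and areas do not. The boundary of a voxel model, for instance, has the same six normals at every resolution.

Kostrikov, Jiang, Panozzo, Zorin and Bruna [1] introduced Surface Networks, which propagate features with the Laplace or the quaternionic Dirac operator, and studied their stability to deformation and discretization. Their Dirac bound depends on the mesh and on the derivative of the deformation. Their mesh-independent bound concerns the Laplacian. It assumes convergent normals and smooth feature maps, and its Hölder exponent decreases with depth. They leave open the Dirac case and the control of the feature maps. They also ask whether Dirac would be recovered if the operator were learned.

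In this paper we show that stability separates the Dirac operator from its competitors. If a surface is finely corrugated, its area, geodesic distances and conformal structure change by a fixed amount, however small the corrugation is. A suitably written Dirac equation barely changes, because each of its terms is the integral of a differential form over the surface. By Stokes' theorem, two nearby surfaces give values that differ by an integral over the thin region between them.

We use the operator through its resolvent, which replaces the explicit layers of [1]. Some modification is unavoidable: an explicit Dirac layer applied to the coordinates returns the face normals, which need not converge.

Our contributions are the following:

- We prove that Dirac resolvent networks are Lipschitz in Hausdorff distance on closed, embedded, uniformly Lipschitz surfaces. Nothing is assumed about the intermediate feature maps.
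- We give a sparse discretization with error $O(h)$ and convergent spectrum. It requires the mesh conditions (M1)–(M4) below, none of which involves normals, angles or genus.
- We prove that stability singles out Dirac among nondegenerate constant-matrix combinations of the gradient and rotated gradient. More generally, a stable elliptic first-order operator with coefficients depending smoothly on the normal needs a number of channels divisible by four.

## 2. Related Work

The extrinsic Dirac operator comes from quaternionic surface theory [2]. It was discretized in [3], and a relative version was used for shape analysis in [4]. DiffusionNet [5] and DeltaConv [6] learn from gradients and rotated gradients, and resolvent filters appear in CayleyNets [7]. Stability and transferability theorems for such filter networks [8, 9, 10] assume that the operators or their heat kernels are close, or that the deformation has a small derivative.

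These assumptions do not follow from closeness of positions. For polyhedral normal graphs converging in Hausdorff distance to a smooth surface, convergence of the Laplace–Beltrami operators is equivalent to convergence of the normals [11]. Surface finite element theory accordingly controls the metric [12], as does recent work on Hodge–Dirac operators [13]. On voxel surfaces, the existing Laplacians use wide kernels or separately estimated normals [14, 15]. Steklov operators [16] and kernels on currents [17] are robust alternatives, but they are nonlocal. We know of no earlier elliptic surface operator with a one-ring discretization proved to converge without convergent or corrected normals.

Our proofs borrow several ideas. The splitting of a signal into interior and exterior solutions, and functional calculi of Dirac-type operators on Lipschitz graphs, belong to Clifford analysis [18, 19]; see also [20]. Our stabilizing term is an artificial viscosity, akin to the Wilson term of lattice physics [21]. The error analysis adapts the duality argument of Schatz [22]. Null Lagrangians and laminates are standard tools in homogenization [23].

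## 3. Dirac Resolvent Networks

This section defines the model on surfaces (Section 3.1) and on meshes (Section 3.2).

We identify $\mathbb R^3$ with $\operatorname{Im}\mathbb H$, with basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Vectors act on $\mathbb H$-valued signals by left multiplication. The symbol $\mathrm i$ denotes *right* multiplication by $\mathbf e_1$. It turns $\mathbb H$ into the Hermitian space $\mathbb C^2$, on which vectors act by skew-Hermitian matrices. Inner products are linear in the first argument.

### 3.1. Networks on surfaces

Let $\mathcal S_L$ be the class of boundaries $S=\partial\Omega$ of bounded open sets with the following property: in the unit ball about each point of $S$, and in suitable orthonormal coordinates, $\Omega$ is the region below the graph of an $L$-Lipschitz function on $\mathbb R^2$. The boundary of every bounded Lipschitz domain belongs to some $\mathcal S_L$ after rescaling.

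We write $n$ for the outer normal, $|S|$ for the area, $\nabla=(\nabla_1,\nabla_2,\nabla_3)$ for the tangential gradient and $\|\cdot\|$ for the norm of $L^2(S)$. Define
$$\mathcal D=\sum_\alpha \mathbf e_\alpha\nabla_\alpha,\qquad D=n\mathcal D=\sum_\alpha \mathbf e_\alpha(n\times\nabla)_\alpha .$$
The operator $D$ is the one used in [1, 3]. We call $\mathcal D$ the *tangential Dirac operator*. Our filter at scale $t$ is
$$R_t=(1+\mathrm it\mathcal D)^{-1}.$$
On a plane, $R_t=(1-\mathrm it\mathcal D)(1+t^2\Delta)^{-1}$, where $\Delta\ge0$ is the Laplacian. It therefore returns a smoothed signal together with its derivatives. On a curved surface $\mathcal D$ is generally not self-adjoint, so the existence of $R_t$ needs a proof.

**Theorem 3.1.** *Let $S\in\mathcal S_L$ and $0<t\le1$. Then $1+\mathrm it\mathcal D:H^1(S)\to L^2(S)$ is bijective, and*
$$\|R_tx\|+t\|\nabla R_tx\|\le C\|x\|,$$
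*where $C$ depends only on $L$.*

A network with $K$ layers computes
$$x^{k+1}=\rho\big(A_kR\,x^k+B_kx^k+c_k\big),\qquad 0\le k<K. \tag{1}$$
Here $x^k$ takes values in $\mathbb H^{d_k}=\mathbb R^{4d_k}$, the $A_k,B_k$ are real matrices, the $c_k$ are biases, and $\rho$ is pointwise and non-expansive. The filter $R$ acts on each quaternion channel of each layer with its own scale $t\in(0,1]$. The input $x^0$ is a $1$-Lipschitz function on $\mathbb R^3$, such as the coordinates. The output and its pooled version are
$$\Phi(S)=x^K,\qquad \bar\Phi(S)=\int_S x^K\otimes n\,dA .$$

### 3.2. Networks on meshes

A *closed mesh* $\mathcal M=(V,E,F)$ is a finite simplicial complex with vertex positions $v_j\in\mathbb R^3$, whose oriented triangles sum to a cycle. It need not be embedded or be a manifold, and edges that belong to no face are allowed.

Let $\mathcal A_f$ and $n_f$ be the area and normal of a face $f$, and let $e_{fl}$ be its oriented edge opposite to the vertex $l$. The Dirac matrix of [1, 3] is $D_{fl}=-e_{fl}/2\mathcal A_f$. We use three vertex operators:
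$$a_j=\frac13\sum_{f\ni j}\mathcal A_fn_f,\qquad (Qu)_j=-\frac16\sum_{f\ni j}\sum_{l\in f}e_{fl}u_l,\qquad (Gu)_j=\sum_{l\sim j}(u_j-u_l).$$
Thus $a$ is the diagonal matrix of vector areas, $Q$ collects $\mathcal A_fDu$ at the vertices, and $G$ is the unweighted graph Laplacian. All entries are polynomials in the coordinates.

The equation for $u=R_tx$ can be written as $nu+\mathrm itDu=nx$. At resolution $h$ we discretize it by
$$R_t^{\mathcal M}=(a+\mathrm itQ+htG)^{-1}a. \tag{2}$$
Using (2) in (1) defines $\Phi(\mathcal M)$, and we set $\bar\Phi(\mathcal M)=\sum_jx^K_j\otimes a_j$.

## 4. Stability of Dirac Resolvent Networks

We call a closed mesh an *$(h,\Lambda)$-approximation* of $S=\partial\Omega$ if:

- **(M1)** The Hausdorff distance between $V$ and $S$ is at most $h$, and edges have length at most $\Lambda h$.
- **(M2)** Each ball of radius $h$ contains at most $\Lambda$ vertices.
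- **(M3)** Vertices at distance at most $3h$ are joined by a path of at most $\Lambda$ edges.
- **(M4)** The winding number of $\mathcal M$ equals $1_\Omega$ at points farther than $(\Lambda+1)h$ from $S$.

Condition (M3) can always be enforced by adding edges. With such edges, voxel boundaries qualify, even if the voxels near $S$ are labelled arbitrarily (Appendix B.5). The conditions also survive an arbitrary displacement of every vertex by at most $h$, with $2h$ in place of $h$ and a larger $\Lambda$.

We compare signals at all pairs of nearby points, so that no correspondence has to be chosen. Let $\Sigma_j=S\cap B(v_j,2h)$. For a signal $u$ on $S$, a vertex signal $w$, and a signal $u'$ on a surface $S'$ at Hausdorff distance $\delta>0$ from $S$, put
$$d(u,w)^2=\sum_j\int_{\Sigma_j}|u-w_j|^2,\qquad d(u,u')^2=\frac1{\delta^2}\iint_{|p-p'|\le2\delta}|u(p)-u'(p')|^2 .$$
Both have the scaling of a squared $L^2$ distance.

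**Theorem 4.1.** *For all $L,\Lambda$ there are $C,h_0>0$ with the following property. Let $S\in\mathcal S_L$, and let $\mathcal M$ be an $(h,\Lambda)$-approximation of $S$ with $h\le h_0$. For a network (1), put $\Gamma=(K+1)\prod_{k<K}(\|B_k\|+C\|A_k\|)$.*

*(a) The matrix $a+\mathrm itQ+htG$ is invertible for $0<t\le1$. For $h\le t\le 1$ its condition number is at most $Ct/h$.*

*(b) We have*
$$d\big(\Phi(S),\Phi(\mathcal M)\big)\le C\Gamma|S|^{1/2}h,\qquad |\bar\Phi(S)-\bar\Phi(\mathcal M)|\le C\Gamma|S|\,h .$$

*(c) If $S'\in\mathcal S_L$ is at Hausdorff distance $\delta\in(0,h_0]$ from $S$, then*
$$d\big(\Phi(S),\Phi(S')\big)\le C\Gamma|S|^{1/2}\delta,\qquad |\bar\Phi(S)-\bar\Phi(S')|\le C\Gamma|S|\,\delta .$$

The rate is linear at every depth, and the constants do not depend on the widths or on the filter scales. The rate cannot be improved in general: pooling the coordinates gives $\operatorname{vol}(\Omega)$ times the identity, which varies linearly between concentric spheres.

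If $S'=\tau(S)$, then $\delta\le\sup_S|\tau(p)-p|$. Part (c) thus bounds the effect of a deformation by its displacement alone, as long as the surface stays in $\mathcal S_L$. Normals may move by a fixed angle everywhere.

These networks still detect curvature. Indeed, $\mathrm i(R_t-1)/t=R_t\mathcal D$. By Theorem 3.1, this differs from $\mathcal D$ by $O(t)$ in $H^1$ on smooth signals over a smooth surface. Applying $\mathcal D$ twice to the coordinates, one real component at a time, gives $-\nabla(n\otimes n)$, which determines the second fundamental form. Two linear layers with $t=h^{1/3}$ therefore recover this tensor from any $(h,\Lambda)$-approximation, with error $O(t+h/t^2)=O(h^{1/3})$.

The spectrum converges too. By Theorem 3.1, $\mathcal D$ has compact resolvent. We call $\lambda$ a *mesh eigenvalue* if $(Q-\mathrm ihG)u=\lambda au$ has a nonzero solution. Its multiplicity is the algebraic multiplicity of $(1+\mathrm i\lambda)^{-1}$ as an eigenvalue of $R_1^{\mathcal M}$.

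**Theorem 4.2.** *Fix $S\in\mathcal S_L$ and $\Lambda$, and consider $(h,\Lambda)$-approximations of $S$ with $h\to0$.*

*(a) A compact subset of $\mathbb C$ that contains no eigenvalue of $\mathcal D$ eventually contains no mesh eigenvalue.*

*(b) Let $\lambda$ be an eigenvalue of $\mathcal D$ of algebraic multiplicity $m$, whose largest Jordan block has size $r$. A sufficiently small fixed disc about $\lambda$ eventually contains exactly $m$ mesh eigenvalues, and they lie within $O(h^{1/r})$ of $\lambda$.*

## 5. Uniqueness of the Dirac Operator

We now let the operator be learned, and ask which choices are stable. Consider a rule
$$P_Su=\sum_\alpha P_\alpha(n)\nabla_\alpha u,\qquad u:S\to\mathbb R^d, \tag{3}$$
where the real $d\times d$ matrices $P_\alpha(n)$ depend smoothly on the normal. Its symbol is $\sigma(n,\xi)=\sum_\alpha P_\alpha(n)\xi_\alpha$, for orthogonal unit vectors $n,\xi$.

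Let smooth surfaces $S_k$ converge in Hausdorff distance to a smooth surface $S$, all within one class $\mathcal S_L$. For a smooth signal $u$ on $S$, write $u_k\to u$ if $\|u_k-\tilde u\|_{L^2(S_k)}\to0$ for a smooth extension $\tilde u$ of $u$. We call $P$ *stable* if, for all such sequences and all smooth signals,
$$u_k\to u\quad\text{and}\quad P_{S_k}u_k\to y\qquad\Longrightarrow\qquad P_Su=y .$$

This is a minimal requirement. It holds whenever some filter $(1+zP)^{-1}$ with $z\ne0$ is uniformly bounded along these sequences and converges on smooth inputs. To see this, apply the filter to $u+zy$.

**Theorem 5.1.**

*(a) Let $P=\sum_\alpha\big(\mathsf A_\alpha\nabla_\alpha+\mathsf B_\alpha(n\times\nabla)_\alpha\big)$ with constant real matrices, and suppose that its symbol is invertible for at least one pair $(n,\xi)$. Then $P$ is stable if and only if $4$ divides $d$ and $P=M'\mathcal DM$, where $M,M'$ are constant invertible matrices and $\mathcal D$ acts on $\mathbb H^{d/4}$.*

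*(b) If an operator (3) is stable and its symbol is everywhere invertible, then $4$ divides $d$.*

*(c) Let $t>0$, and let $F_S$ be either $(1+t^2\Delta)^{-1}$ or $(1+t^2D^*D)^{-1}$. There are a smooth input $x$ and smooth surfaces $S_k\to S$ in one class $\mathcal S_L$ such that $F_{S_k}x\not\to F_Sx$.*

Part (a) assumes no symmetry, no equivariance and no relation to the Laplacian. The quaternions arise from stability alone. In this sense Dirac is recovered, as asked in [1]. The class in (a) also contains $D$, which fails the test, so the passage from $D$ to $\mathcal D$ is essential.

By part (c), no discretization of these two second-order filters, local or not, can satisfy Theorem 4.1(b) for all $L$ and $\Lambda$. The argument of Appendix B.5 would then make the filters continuous in Hausdorff distance.

## 6. Conclusions

We have shown that the Dirac operator supports deep representations of Lipschitz surfaces that are accurate as soon as positions are accurate. Within a natural learnable family, this property characterizes it.

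Our results concern resolvent layers on closed embedded surfaces, and meshes of bounded density at a single scale. Boundaries, immersed limit surfaces and strongly graded meshes are not treated. We report no experiments, and Theorem 5.1 does not say whether training would find the stable operator.

## A. The Dirac Operator on Lipschitz Surfaces

In Appendices A and B, the constants $C,c>0$ depend only on $L$ and $\Lambda$. We use three standard facts, which follow from the graph charts. Let $p\in S$ and $r\le c$.

- **(F1)** The set $S\cap B(p,r)$ has area comparable to $r^2$, and any two of its points are joined in $S$ by a curve of length at most $Cr$. If $\bar u$ is the mean of $u$ on this set, then $\|u-\bar u\|_{L^2(S\cap B(p,r))}\le Cr\|\nabla u\|_{L^2(S\cap B(p,Cr))}$.
- **(F2)** The ball $B(p,Cr)$ contains a point of $\Omega$ and a point of $\Omega^c$, both farther than $r$ from $S$.
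- **(F3)** For $O=\Omega$ or $\Omega^c$, $0<t\le1$ and $u\in H^1(\mathbb R^3)$, we have $t\|u\|^2\le C\int_O(|u|^2+t^2|\partial u|^2)$. Here $\partial$ is the ambient gradient.

Restrictions of $C_c^\infty(\mathbb R^3)$ are dense in $H^1(S)$. Writing $p$ for the position, evaluation on an oriented orthonormal tangent frame gives
$$n\,dA=\tfrac12\,dp\wedge dp,\qquad Du\,dA=-dp\wedge du,\qquad d\langle dp\,u,w\rangle=\big(\langle Du,w\rangle-\langle u,Dw\rangle\big)dA. \tag{4}$$
By Stokes' theorem, $D$ is symmetric on $S$ and on entire Lipschitz graphs.

### A.1. Ellipticity

**Lemma A.1.** *The operator $D$ is self-adjoint with domain $H^1(S)$, and $\|\nabla u\|\le C(\|Du\|+\|u\|)$.*

*Proof.* First consider the entire graph of an $L$-Lipschitz function $\gamma$. Let $\xi_1,\xi_2$ be an oriented orthonormal tangent frame, and let $u_1,u_2$ be the derivatives of $u$ along it. Then
$$|Du|^2=|\xi_1u_1+\xi_2u_2|^2=|\nabla u|^2+2\operatorname{Re}\langle nu_1,u_2\rangle .$$
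For a constant vector $b$, the form $\operatorname{Re}\langle bu_1,u_2\rangle\,dA$ is the pullback by $u$ of a constant $2$-form on $\mathbb R^4$. Its integral vanishes for $u\in H^1$. We may therefore replace $n$ by $n-b$ after integrating.

Take $b=(1+L^2)^{-1/2}\mathbf e_3$. Since $n_3\ge|b|$, we have $|n-b|^2\le1-|b|^2$. Hence
$$\|Du\|^2\ge\Big(1-\frac L{\sqrt{1+L^2}}\Big)\|\nabla u\|^2. \tag{5}$$

On the graphs of $s\gamma$, $0\le s\le1$, the operators $D\pm\mathrm i$ form norm-continuous families from $H^1(\mathbb R^2)$ to $L^2(\mathbb R^2)$. They are uniformly bounded below, by symmetry and (5). They are invertible at $s=0$ by the Fourier transform, and hence at $s=1$ by the method of continuity. So $D$ is self-adjoint on $H^1$ of the graph.

For $S$, take a smooth partition of unity $\{\chi\}$ subordinate to the charts, with bounded overlap and bounded gradients. Applying (5) to each $\chi u$ gives the estimate. If $u$ lies in the domain of $D^*$, then each $\chi u$ lies in the domain of the adjoint on the corresponding graph. Hence $u\in H^1(S)$. ∎

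### A.2. Proof of Theorem 3.1

Put
$$T_t=\mathrm in(1+\mathrm it\mathcal D)=\mathrm in-tD .$$
The factor $\mathrm in$ is Hermitian and unitary, so $T_t$ is self-adjoint on $H^1(S)$. It suffices to prove $\|u\|\le C\|T_tu\|$ for $u\in C_c^\infty(\mathbb R^3)$. Then $T_t$ is invertible, and Lemma A.1 gives
$$\|u\|+t\|\nabla u\|\le C\|T_tu\|. \tag{6}$$

Let $\sigma_\alpha=\mathrm i\mathbf e_\alpha$ and $\mathcal P=1+t\sum_\alpha\sigma_\alpha\partial_\alpha$. The symbol of $\mathcal P$ is the quaternion $1-t\xi$, so $\mathcal P:H^1(\mathbb R^3)\to L^2(\mathbb R^3)$ is invertible. The $\sigma_\alpha$ are anticommuting Hermitian involutions, which gives
$$\langle\mathcal Pu,\mathcal Pw\rangle-\langle u,w\rangle-t^2\langle\partial u,\partial w\rangle=t\sum_\alpha\partial_\alpha\Big\langle\sigma_\alpha u+t\sum_{\beta\ne\alpha}\sigma_\alpha\sigma_\beta\partial_\beta u,\;w\Big\rangle .$$
Let $\mathcal B_O(u,w)$ be the integral of the left side over $O$. It is a bounded Hermitian form on $H^1(\mathbb R^3)$, and $\mathcal B_\Omega=-\mathcal B_{\Omega^c}$. Since $\sum_{\alpha\ne\beta}n_\alpha\sigma_\alpha\sigma_\beta\partial_\beta=-D$, the divergence theorem gives
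$$\mathcal B_\Omega(u,w)=t\langle T_tu,w\rangle_{L^2(S)}\qquad(u\in C_c^\infty,\ w\in H^1).$$

Split $u=u_++u_-$, with $u_+=\mathcal P^{-1}(1_\Omega\mathcal Pu)$. Then $\mathcal Pu_+=0$ outside $\Omega$ and $\mathcal Pu_-=0$ inside. Therefore
$$\begin{aligned}t\operatorname{Re}\langle T_tu,u_+-u_-\rangle&=\mathcal B_\Omega(u_+,u_+)-\mathcal B_\Omega(u_-,u_-)\\&=\int_{\Omega^c}\big(|u_+|^2+t^2|\partial u_+|^2\big)+\int_\Omega\big(|u_-|^2+t^2|\partial u_-|^2\big).\end{aligned}$$
By (F3), the right side is at least $ct(\|u_+\|+\|u_-\|)^2$. The Cauchy–Schwarz inequality now gives $\|u\|\le\|u_+\|+\|u_-\|\le C\|T_tu\|$. ∎

## B. Theorem 4.1

### B.1. Passing between the mesh and the surface

For vertex signals, put
$$\|u\|_V^2=h^2\sum_j|u_j|^2,\qquad g(u,w)=\sum_j\langle(Gu)_j,w_j\rangle,\qquad |u|_E^2=g(u,u)=\sum_{jl\in E}|u_j-u_l|^2 .$$
By (M1) and (M2), each ball of radius $Ch$ meets boundedly many simplices. The sets $\Sigma_j$ cover $S$ with bounded overlap and have areas comparable to $h^2$. In particular, $h^2|V|$ is comparable to $|S|$.

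Two vertices at distance $O(h)$ are joined by a bounded number of edges. Indeed, join nearby points of $S$ by a curve as in (F1), sample it at spacing $h$, and apply (M3) to the nearest vertices. It follows that the local oscillations
$$\omega_j(u)=\max\{|u_l-u_j|:|v_l-v_j|\le(2\Lambda+7)h\}$$
satisfy $\sum_j\omega_j(u)^2\le C|u|_E^2\le Ch^{-2}\|u\|_V^2$.

Let $\theta\ge0$ be smooth, equal to $1$ on $B(0,\Lambda+3)$ and supported in $B(0,\Lambda+4)$. Put $\theta_j(p)=\theta((p-v_j)/h)$, and define reconstruction and sampling by
$$\mathcal Iu=\frac{\sum_j\theta_ju_j}{\sum_j\theta_j},\qquad(\Pi\varphi)_j=\frac1{|\Sigma_j|}\int_{\Sigma_j}\varphi .$$
The function $\mathcal Iu$ is smooth on $N=\bigcup_jB(v_j,(\Lambda+3)h)$. This set contains the closed $(\Lambda+1)h$-neighborhood of $S$, and hence all faces. On the $j$-th ball,
$$|\mathcal Iu-u_j|+h|\partial\mathcal Iu|\le C\omega_j(u). \tag{7}$$
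Summing (7), and using the Poincaré inequality in (F1), we obtain
$$\begin{aligned}\|\mathcal Iu\|&\le C\|u\|_V,&\|\nabla\mathcal Iu\|&\le C|u|_E,&\|u-\Pi\mathcal Iu\|_V&\le Ch|u|_E,\\ \|\Pi\varphi\|_V&\le C\|\varphi\|,&|\Pi\varphi|_E&\le C\|\nabla\varphi\|,&\|\varphi-\mathcal I\Pi\varphi\|&\le Ch\|\nabla\varphi\|.\end{aligned} \tag{8}$$
In particular,
$$\|u\|_V\le C\big(\|\mathcal Iu\|+h|u|_E\big). \tag{9}$$

Define $\nu(u,w)=\sum_j\langle\mathrm ia_ju_j,w_j\rangle$ and $q(u,w)=\sum_j\langle(Qu)_j,w_j\rangle$. The next lemma takes the place of normal convergence.

**Lemma B.1.** *The forms $\nu$ and $q$ are Hermitian. With $U=\mathcal Iu$ and $W=\mathcal Iw$,*
$$|\nu(u,w)-\langle\mathrm inU,W\rangle_{L^2(S)}|\le Ch\big(|u|_E\|w\|_V+\|u\|_V|w|_E\big),$$
$$|q(u,w)-\langle DU,W\rangle_{L^2(S)}|\le Ch|u|_E|w|_E .$$

*Proof.* Consider the $2$-forms
$$\beta_0(U,W)=\tfrac12\langle\mathrm i\,dp\wedge dp\,U,W\rangle,\qquad\beta_1(U,W)=-\langle dp\wedge dU,W\rangle .$$
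By (4), their integrals over $S$ are the two inner products in the statement. We integrate over $\mathcal M$ by pulling back to the abstract triangles, which also makes sense for degenerate faces.

*From vertices to faces.* Let $\hat u,\hat w$ be the piecewise linear interpolants. Then $q(u,w)=\int_{\mathcal M}\beta_1(\hat u,\hat w)$. Since $\mathcal M$ is a cycle, the last identity in (4) shows that $\int_{\mathcal M}\beta_1$ is Hermitian on continuous, piecewise smooth functions. Thus $q$ is Hermitian, and
$$q(u,w)-\int_{\mathcal M}\beta_1(U,W)=\overline{\int_{\mathcal M}\beta_1(\hat w,\hat u-U)}+\int_{\mathcal M}\beta_1(U,\hat w-W).$$
By (7) and (M1), a face containing $j$ contributes at most $Ch\,\omega_j(u)\omega_j(w)$ to the right side.

The form $\nu$ is Hermitian because each $\mathrm ia_j$ is. In $\nu(u,w)-\int_{\mathcal M}\beta_0(U,W)$, the same face contributes at most
$$Ch^2\big(\omega_j(u)|w_j|+|u_j|\omega_j(w)+\omega_j(u)\omega_j(w)\big).$$
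Summing over faces bounds both differences as required.

*From faces to the surface.* Let $\operatorname{wn}$ be the winding number of $\mathcal M$. By (M4), $\operatorname{wn}-1_\Omega$ has compact support in $N$. It is also bounded by $C$. Indeed, by (F2), a generic point of $N$ is joined to the region where it vanishes by a generic segment of length $Ch$, and this segment crosses boundedly many faces.

For a smooth $2$-form $\beta$ on $N$, Stokes' theorem gives
$$\int_{\mathcal M}\beta-\int_S\beta=\int_N(\operatorname{wn}-1_\Omega)\,d\beta .$$
Now $|d\beta_0|\le C(|\partial U||W|+|U||\partial W|)$ and $|d\beta_1|\le C|\partial U||\partial W|$. By (7), the $j$-th ball of $N$, which has volume $Ch^3$, obeys the same bounds as a face containing $j$. Summing over $j$ completes the proof. ∎

### B.2. The main estimate

Put $b=\nu-tq$. The matrix $\mathrm i(a+\mathrm itQ+htG)$ represents the form $b+\mathrm iht\,g$.

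**Lemma B.2.** *Let $0<t\le1$, $Y\in L^2(S)$ and $m\ge\|Y\|$. Suppose that a vertex signal $z$ satisfies*
$$|b(z,w)+\mathrm iht\,g(z,w)-t\langle Y,\mathcal Iw\rangle|\le htm|w|_E\qquad\text{for all }w. \tag{10}$$
*If $h\le h_0$, then*
$$|z|_E\le Cm,\qquad\|\mathcal Iz-tT_t^{-1}Y\|\le Chm .$$

*Proof.* Put $Z=tT_t^{-1}Y$, $\eta=\mathcal Iz-Z$ and $\mu=|z|_E+m$. By (6) and (8), $\|Z\|\le Ctm$ and $\|D\eta\|\le C\mu$. We first bound $\eta$ in terms of $\mu$ by duality, and then bound $\mu$.

*Duality.* Let $s=\max(t,C_0h)$, where $C_0\ge1$ will be chosen below and $h_0\le1/C_0$. Until that choice is made, constants do not depend on $C_0$. Let $\varphi=T_s^{-1}\eta$ and $w=\Pi\varphi$. By (6), (8) and (9),
$$\|\varphi\|+\|w\|_V+s|w|_E+\frac sh\|\varphi-\mathcal Iw\|\le C\|\eta\|,\qquad\|z\|_V\le C(\|\eta\|+s\mu).$$
Since $T_s=T_t-(s-t)D$ is self-adjoint,
$$\begin{aligned}\|\eta\|^2={}&-(s-t)\langle D\eta,\varphi\rangle+\langle T_t\eta,\varphi-\mathcal Iw\rangle\\&+\big[\langle T_t\mathcal Iz,\mathcal Iw\rangle-b(z,w)\big]+\big[b(z,w)-t\langle Y,\mathcal Iw\rangle\big].\end{aligned}$$
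We bound the four terms in order.

1. The first is at most $CC_0h\mu\|\eta\|$, because $s-t\le C_0h$.
2. The second is at most $C(h/s)(\|\eta\|+t\mu)\|\eta\|$.
3. By Lemma B.1, the third is at most
$$Ch\big(|z|_E\|w\|_V+\|z\|_V|w|_E+t|z|_E|w|_E\big)\le Ch\big(\mu+\|\eta\|/s\big)\|\eta\| .$$
4. By (10), the fourth is at most $ht\mu|w|_E\le Ch\mu\|\eta\|$.

Altogether, $\|\eta\|\le(C_1/C_0)\|\eta\|+C_1C_0h\mu$, with $C_1\ge1$ independent of $C_0$. Choosing $C_0=2C_1$ gives
$$\|\eta\|\le Ch\mu. \tag{11}$$

*Energy.* Take $w=z$ in (10) and keep imaginary parts. Both $b(z,z)$ and $t\langle Y,Z\rangle=\langle T_tZ,Z\rangle$ are real. Hence, by (11),
$$ht|z|_E^2\le t|\langle Y,\eta\rangle|+htm|z|_E\le Chtm\big(|z|_E+m\big).$$
So $|z|_E\le Cm$, and (11) gives the second claim. ∎

### B.3. Proof of (a)

Suppose that $(a+\mathrm itQ+htG)z=h^2y$. Let $\Pi^*$ be the adjoint of $\Pi$ for the norms $\|\cdot\|$ and $\|\cdot\|_V$. By (8), condition (10) holds with $Y=\mathrm it^{-1}\Pi^*y$ and $m=C\|y\|_V/t$. Lemma B.2, (6) and (9) give
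$$t|z|_E\le C\|y\|_V,\qquad\|z\|_V\le C(1+h/t)\|y\|_V. \tag{12}$$
The matrix is therefore invertible. Moreover $\|a\|\le Ch^2$, $\|Q\|\le Ch$ and $\|G\|\le C$. For $t\ge h$, its norm is thus at most $Cht$, while its inverse has norm at most $Ch^{-2}$. ∎

### B.4. Proof of (b)

We begin with one filter. For a vertex signal $x$, the difference $z=R_t^{\mathcal M}x-x$ satisfies
$$b(z,w)+\mathrm iht\,g(z,w)=tq(x,w)-\mathrm iht\,g(x,w).$$
By Lemma B.1, condition (10) holds with $Y=D\mathcal Ix$ and $m=C|x|_E$. Also $tT_t^{-1}D\mathcal Ix=R_t\mathcal Ix-\mathcal Ix$. Lemma B.2 gives, uniformly in $t\in(0,1]$,
$$|R_t^{\mathcal M}x|_E\le C|x|_E,\qquad\|\mathcal IR_t^{\mathcal M}x-R_t\mathcal Ix\|\le Ch|x|_E. \tag{13}$$
Summing squares extends this to any number of channels.

Since $\rho$ is non-expansive, $|\rho(y)|_E\le|y|_E$. By (7), both $\mathcal I\rho(y)$ and $\rho(\mathcal Iy)$ are within $C\omega_j(y)$ of $\rho(y_j)$ on $\Sigma_j$. Hence
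$$\|\mathcal I\rho(y)-\rho(\mathcal Iy)\|\le Ch|y|_E .$$

Let $x^k$ and $x^k_{\mathcal M}$ be the features on the surface and on the mesh. Put $\epsilon_k=\|\mathcal Ix^k_{\mathcal M}-x^k\|$ and $\kappa_k=\|B_k\|+C\|A_k\|$. The operator $\mathcal I$ reproduces constants, so the biases cancel. The preceding estimates and Theorem 3.1 yield
$$|x^{k+1}_{\mathcal M}|_E\le\kappa_k|x^k_{\mathcal M}|_E,\qquad\epsilon_{k+1}\le\kappa_k\big(\epsilon_k+Ch|x^k_{\mathcal M}|_E\big).$$
The input is $1$-Lipschitz, so $|x^0_{\mathcal M}|_E\le C|S|^{1/2}$ and $\epsilon_0\le Ch|S|^{1/2}$. By induction,
$$\epsilon_K+h|x^K_{\mathcal M}|_E\le C\Gamma|S|^{1/2}h .$$
Together with (7), this is the first bound.

For the pooled output, apply the first estimate of Lemma B.1 with $w$ constant and $u$ a real channel of $x^K_{\mathcal M}$. It gives
$$\Big|\sum_ja_ju_j-\int_Sn\,\mathcal Iu\Big|\le Ch|S|^{1/2}|u|_E .$$
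Sum the squares over channels. Replacing $\mathcal Ix^K_{\mathcal M}$ by $x^K$ costs at most $|S|^{1/2}\epsilon_K$. ∎

### B.5. Proof of (c)

We construct one mesh that approximates both surfaces.

*The solids are close.* Let $S'=\partial\Omega'$, let $f=1_\Omega+1_{\Omega'}$ modulo $2$, and let $N'$ be the closed $(1+L)\delta$-neighborhood of $S$. Take a coordinate cylinder of fixed small size, centered on $S$ and tall enough to contain the graph over its base. Consider its two parts at vertical distance more than $(1+L)\delta$ above and below $S$. They are connected, miss $S\cup S'$, and cover the cylinder outside $N'$.

By (F2) for $S'$, for small $\delta$ these two parts together contain points inside and outside $\Omega'$. So both indicator functions change from one part to the other, and $f$ does not. Thus on every ball of a fixed small radius, $f$ is constant off $N'$. Nearby balls give the same constant, since $N'$ contains no ball of half that radius. The constant is zero far away. Hence $\Omega$ and $\Omega'$ agree outside $N'$.

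*Voxel meshes.* Let $\Omega_\delta$ be any union of cubes of the grid $\delta\mathbb Z^3$ that agrees with $\Omega$ at points farther than $C\delta$ from $S$. Split its boundary squares into triangles. Put $h=C_2\delta$ with $C_2\ge2$ large, and join all vertices at distance at most $3h$ by edges.

Every vertex is within $h$ of $S$. Conversely, the segment between the two points of (F2), taken with $r$ a large multiple of $\delta$, crosses $\partial\Omega_\delta$. So every point of $S$ is within $h$ of a vertex. This proves (M1), and (M2)–(M4) hold by construction.

*Conclusion.* Take the cubes whose centers lie in $\Omega$. By the first step, the resulting mesh $\mathcal M$ is an $(h,\Lambda')$-approximation of both $S$ and $S'$, with $C_2$ and $\Lambda'$ depending only on $L$. In particular $|S'|\le C|S|$.

If $p\in S$, $p'\in S'$ and $|p-p'|\le2\delta$, then both points lie in some $B(v_j,2h)$. Inserting $\Phi(\mathcal M)_j$ between the two outputs and integrating gives
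$$d(\Phi(S),\Phi(S'))^2\le C\frac{h^2}{\delta^2}\Big(d(\Phi(S),\Phi(\mathcal M))^2+d(\Phi(S'),\Phi(\mathcal M))^2\Big).$$
Both claims now follow from (b), after decreasing $h_0$. ∎

## C. Theorem 4.2

Write $R=R_1$, $R_h=R_1^{\mathcal M}$ and $\|u\|_1=\|u\|_V+|u|_E$. Constants may now depend on $S$ and on the part of the spectrum considered. By (12) and (13),
$$\|R_hu\|_1\le C\|u\|_V,\qquad\|\mathcal IR_hu-R\mathcal Iu\|\le Ch\|u\|_1. \tag{14}$$

### C.1. Proof of (a)

Let $\zeta$ range over a compact subset of the resolvent set of $R$. Such a set excludes $0$, since $R$ is compact. If $(\zeta-R_h)u=y$, then (14) gives
$$\|u\|_1\le C(\|u\|_V+\|y\|_1),\qquad\|\mathcal Iu-(\zeta-R)^{-1}\mathcal Iy\|\le Ch\|u\|_1 .$$
With (9), these imply $\|u\|_1\le C\|y\|_1+Ch\|u\|_1$. For small $h$, the matrix $\zeta-R_h$ is therefore invertible, and
$$\|(\zeta-R_h)^{-1}y\|_1\le C\|y\|_1,\qquad\|\mathcal I(\zeta-R_h)^{-1}y-(\zeta-R)^{-1}\mathcal Iy\|\le Ch\|y\|_1. \tag{15}$$
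The eigenvalues of $R_h$ are also uniformly bounded, by (14). The substitution $\zeta=(1+\mathrm i\lambda)^{-1}$ gives (a). ∎

### C.2. Proof of (b)

Take a small circle about $(1+\mathrm i\lambda)^{-1}$ that separates it from the rest of the spectrum of $R$. Let $\mathsf P$ and $\mathsf P_h$ be the corresponding Riesz projections of $R$ and $R_h$. Integrating (15) gives
$$\|\mathcal I\mathsf P_hy-\mathsf P\mathcal Iy\|\le Ch\|y\|_1. \tag{16}$$

We claim that $J=\mathsf P\mathcal I:\operatorname{ran}\mathsf P_h\to\operatorname{ran}\mathsf P$ is an isomorphism with uniformly bounded inverse. For $y\in\operatorname{ran}\mathsf P_h$,
$$y=\frac1{2\pi\mathrm i}\oint\zeta^{-1}(\zeta-R_h)^{-1}R_hy\,d\zeta ,$$
so $\|y\|_1\le C\|y\|_V$ by (14) and (15). Then (9) and (16) give $\|y\|_1\le C\|Jy\|$ for small $h$.

The range of $\mathsf P$ is a fixed $m$-dimensional subspace of $H^1(S)$. On it, $J\mathsf P_h\Pi=1+O(h)$ by (8) and (16). So $J$ is onto, which proves the claim.

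Finally, $JR_hJ^{-1}-R=\mathsf P(\mathcal IR_h-R\mathcal I)J^{-1}=O(h)$ on $\operatorname{ran}\mathsf P$, by (14). The resolvent of $R$ on this space has a single pole, of order $r$. By a Neumann series, the perturbed eigenvalues lie within $O(h^{1/r})$ of that pole. ∎

## D. Theorem 5.1

For orthogonal unit vectors $n,\xi$, put
$$\xi_\phi=\xi\cos\phi+n\sin\phi,\qquad n_\phi=n\cos\phi-\xi\sin\phi,\qquad\Theta(\phi)=\sigma(n_\phi,\xi_\phi)^{-1}.$$

**Lemma D.1.** *If an operator (3) is stable, then $\Theta''+\Theta=0$ wherever $\Theta$ is defined.*

*Proof.* It suffices to treat $\phi=0$. Use coordinates $p_1,p_2,p_3$ along $\xi$, $n\times\xi$, $n$. Let $S$ be a large smooth convex surface containing the flat disc $\{p_3=0,\ |p|\le3\}$, with outer normal $n$ there. Let $\chi(p_1,p_2)$ be a smooth cutoff, supported in the unit disc and equal to $1$ near the origin. Define $S_k$ by replacing the flat disc with the graph
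$$p_3=\varepsilon k^{-1}\chi\sin(kp_1). \tag{17}$$
For fixed $\varepsilon$ and large $k$, these surfaces lie in one class $\mathcal S_L$, and they converge to $S$.

For a slope $\ell$, put $H(\ell)=\sqrt{1+\ell^2}\,\Theta(\arctan\ell)$. Let $\bar H(p)$ be the mean of $H(\varepsilon\chi(p)\cos s)$ over $s\in[0,2\pi]$. It is invertible for small $\varepsilon$. Given $c\in\mathbb R^d$, define on the disc
$$y(p)=\bar H(p)^{-1}c,\qquad U(p,s)=\int_0^s\big(H(\varepsilon\chi(p)\cos s')\,y(p)-c\big)\,ds' .$$
The function $U$ is smooth and periodic in $s$, and it vanishes where $\chi=0$. Let $u=p_1c$ and $u_k=u+k^{-1}U(p,kp_1)$. Off the support of $\chi$ we have $y=P_Su$, and we extend $y$ to $S$ by this formula.

Put $\ell=\varepsilon\chi\cos(kp_1)=\tan\phi$. Up to $O(1/k)$, the coordinate tangent vectors of (17) are $\sqrt{1+\ell^2}\,\xi_\phi$ and $n\times\xi$, while $\partial_1u_k=H(\ell)y$ and $\partial_2u_k=0$. Hence
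$$P_{S_k}u_k=(1+\ell^2)^{-1/2}\sigma(n_\phi,\xi_\phi)H(\ell)y+O(1/k)=y+O(1/k).$$
Since $u_k\to u$, stability gives $y=P_Su$. At the origin this reads $\bar H(0)^{-1}c=\Theta(0)^{-1}c$. So $\bar H(0)=\Theta(0)$ for all small $\varepsilon$. On the other hand, Taylor's formula gives
$$\bar H(0)=\Theta(0)+\tfrac14\varepsilon^2\big(\Theta''(0)+\Theta(0)\big)+o(\varepsilon^2),$$
and the lemma follows. ∎

### D.1. Proof of (a)

Suppose that $P$ is stable. Its symbol is $\mathsf A(\xi)+\mathsf B(n\times\xi)$, where $\mathsf A(\xi)=\sum_\alpha\mathsf A_\alpha\xi_\alpha$ and similarly for $\mathsf B$. Take a pair at which the symbol is invertible. The vector $e=n_\phi\times\xi_\phi$ does not depend on $\phi$. By Lemma D.1,
$$\big(\mathsf A(\xi_\phi)+\mathsf B(e)\big)\big(\Theta(0)\cos\phi+\Theta'(0)\sin\phi\big)=1$$
for small $\phi$, and hence for all $\phi$ by analyticity. Comparing $\phi=0$ with $\phi=\pi$ gives $\mathsf B(e)=0$. This holds for an open set of unit vectors $e$, so $\mathsf B=0$.

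Fix a unit vector $\xi$ with $\mathsf A(\xi)$ invertible. For each unit $n\perp\xi$, put $J(n)=\mathsf A(\xi)^{-1}\mathsf A(n)$. Then $\Theta(\phi)=(\cos\phi+J(n)\sin\phi)^{-1}\mathsf A(\xi)^{-1}$, and Lemma D.1 gives
$$0=\Theta''(0)+\Theta(0)=2\big(1+J(n)^2\big)\mathsf A(\xi)^{-1}.$$
Let $n_1,n_2$ be an orthonormal basis of $\xi^\perp$. By polarization, $J(n_1)$ and $J(n_2)$ square to $-1$ and anticommute. These are the defining relations of $\mathbb H$ in the generators $\xi^{-1}n_1$ and $\xi^{-1}n_2$.

Thus $\mathbb R^d$ is a left $\mathbb H$-module, and every such module is free. There is therefore an isomorphism $M:\mathbb R^d\to\mathbb H^{d/4}$ with $\mathsf A(\xi)^{-1}\mathsf A(v)=M^{-1}\xi^{-1}vM$ for all $v\in\mathbb R^3$. This gives $P=M'\mathcal DM$ with $M'=\mathsf A(\xi)M^{-1}\xi^{-1}$.

For the converse, it suffices to show that $\mathcal D$ is stable. Suppose that $u_k\to u$ and $\mathcal Du_k\to y$. For $w\in C_c^\infty(\mathbb R^3)$, symmetry of $D$ gives
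$$\int_{S_k}\langle u_k,Dw\rangle=\int_{S_k}\langle n\mathcal Du_k,w\rangle .$$
The areas of the $S_k$ are bounded, so we may replace $u_k$ and $\mathcal Du_k$ by $\tilde u$ and $\tilde y$ at a cost $o(1)$. By (4), both sides are then integrals of fixed smooth $2$-forms. They converge to the integrals over $S$ by Stokes' theorem, because $1_{\Omega_k}\to1_\Omega$ in $L^1$ (Appendix B.5). Hence $Du=ny$, that is, $\mathcal Du=y$. ∎

### D.2. Proof of (b)

Now $\Theta$ is defined for all $\phi$, so Lemma D.1 gives $\Theta(\pi)=-\Theta(0)$. By linearity in $\xi$, this means $\sigma(-n,\xi)=\sigma(n,\xi)$. Let $Z(n)$ be the mean of $\sigma(n,\xi)^{-1}\sigma(n,n\times\xi)$ over unit $\xi\perp n$. Then $Z$ is continuous and $Z(-n)=-Z(n)$.

To see that $Z(n)$ is invertible, let $X$ be the value of the integrand at one $\xi$. Then
$$Z(n)=\frac1{2\pi}\int_0^{2\pi}(\cos s+X\sin s)^{-1}(X\cos s-\sin s)\,ds .$$
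Every eigenvalue $\lambda$ of $X$ is non-real, since the symbol is invertible. The corresponding eigenvalue of $Z(n)$ is $\frac1{2\pi}\oint d\log(\cos s+\lambda\sin s)=\pm\sqrt{-1}$.

The columns of $Z$ therefore trivialize the sum of $d$ copies of the tautological line bundle over $\mathbb{RP}^2$. The total Stiefel–Whitney class of this sum is $(1+\alpha)^d\in\mathbb Z_2[\alpha]/(\alpha^3)$, and it must equal $1$. So $d$ and $\binom d2$ are both even, which means that $4$ divides $d$. ∎

### D.3. Proof of (c)

Use the surfaces (17), now with large $\varepsilon$, and the input $x=p_1^2$. The output $F_{S_k}x$ minimizes $\|u-x\|^2+t^2\mathcal E(u)$ on $S_k$, where $\mathcal E(u)$ is $\|\nabla u\|^2$ or $\|Du\|^2$. In both cases $\mathcal E(u)\le2\|\nabla u\|^2$.

On the graph of a function $\gamma$,
$$|\nabla p_1|^2\,dA=\frac{1+(\partial_2\gamma)^2}{\sqrt{1+|\partial\gamma|^2}}\,dp_1dp_2 ,$$
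and for (17) we have $\partial_2\gamma\to0$ uniformly. Hence $\limsup_k\mathcal E(x)\le C$, with $C$ independent of $\varepsilon$. Let $O$ be a disc on which $\chi=1$. Comparing the minimizer with $u=x$ gives
$$\limsup_k\int_O|F_{S_k}x-x|^2\sqrt{1+\varepsilon^2\cos^2(kp_1)}\;dp_1dp_2\le Ct^2 .$$

If $F_{S_k}x\to F_Sx$, it follows that $\frac{2\varepsilon}\pi\int_O|F_Sx-x|^2\le Ct^2$. Were this true for every $\varepsilon$, we would have $F_Sx=x$ on $O$. But on $O$ both $\Delta$ and $D^*D$ equal the flat Laplacian, and $(1+t^2\Delta)x=x-2t^2\ne x$. So convergence fails for some $\varepsilon$. ∎
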